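# Two Cube Roots in Offline RL with Stationary Options

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for offline reinforcement learning (RL) with options scale with $\overline Z$, the number of timestep–state pairs at which an optimal policy selects an option. When options have random durations, $\overline Z$ can be of the order of the horizon $H$ even if the policy uses only a few state–option pairs. We ask whether $\overline Z$ can be replaced by the number $N$ of those pairs in a finite MDP with stationary dynamics and options. The data come from an unknown, possibly time-dependent Markov policy that covers one optimal policy with concentrability $C$. When $C$, $N$, $H$ and $1/\epsilon$ exceed absolute constants, we show that the minimax number of option-level episodes needed for suboptimality $\epsilon H$ is, up to logarithmic factors,
$$C\min\Big\{\frac N{\epsilon^3},\frac{\overline Z}{\epsilon^2}\Big\}+\frac{CN^{2/3}\overline Z^{1/3}}{\epsilon}.$$
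The $\epsilon^{-3}$ is caused by the last, unfinished option of each episode. Storing one extra timestamp per record reduces the first term to $CN/\epsilon^2$, which is again optimal. The second term remains even with complete trajectories. Its exponent is that of the maximum overhang of a stack of blocks.

## KEYWORDS

learning with options; offline reinforcement learning; minimax sample complexity; censored data; maximum overhang

## 1 INTRODUCTION

Options [16] let an agent make few decisions in a long episode, and this can reduce the amount of data it needs [4]. Hu and Leung [6, 7] study the offline problem. Their dataset $\mathcal D_1$ has one record per executed option, holding its starting time, its starting state, its identity and its cumulative reward. Their algorithm PEVIO reaches suboptimality $\epsilon H$ with $\tilde O(CHZ\overline Z/\epsilon^2)$ episodes, where $Z$ is the expected number of decisions of the optimal policy. They interpret a small $\overline Z$ as a reduction of the state space. However, $\overline Z$ counts a state again for every time at which it can be reached. A robot that decides only at four doorways has $\overline Z$ of order $H$ if its travel times are random. If neither the environment nor the options change with time, is this repeated counting necessary?

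Results for primitive actions suggest that it is not. With interaction, stationary MDPs can be learned with no dependence on the horizon [10, 18]. Offline, Ren et al. [13] obtain nearly horizon-free bounds by assuming lower bounds on the realized visit counts. Yin and Wang [17] obtain an optimal leading term under uniform coverage, once the number of episodes is at least proportional to $H$. In these works every transition takes one step and is fully observed. Jia, Rakhlin, and Xie [8] and Ren and Xie [14] study offline learning from summed rewards, with bounds polynomial in the horizon. None of these results covers options of random duration that a deadline can cut off.

In this paper, we answer the question with bounds that match up to logarithmic factors. Time has to be counted for two separate reasons.

* **The deadline cuts an option short.** Completed options do not reveal *when* their reward was earned. That must be learned from the one unfinished option in each episode. With $K$ episodes this produces a $K^{-1/3}$ rate, like that of current-status data in survival analysis [5]. One extra timestamp per record removes the effect.
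* **Records arrive in clumps.** Concentrability controls expected counts, so a well-covered option may appear in very few episodes, many times in each. We determine the worst-case cost for Markov behavior policies. At constant accuracy, with $C$ and $N$ constant, it is $\tilde\Theta(H^{1/3})$ episodes.

The upper bounds are attained by a polynomial-time algorithm, **BRA**cketed **V**alue iteration with **O**ptions (BRAVO). The bound on clumping rests on an inequality that transfers hitting probabilities between policies. It is related in purpose to the change-of-trajectory-measure lemma of [8], and its proof adapts the comparison of spread and second moment by which Paterson et al. [11] bound the overhang of a stack of blocks.

## 2 PRELIMINARIES

We use the model of [6] with time-independent components. There is a finite set $\mathcal S$ of $S$ states, a fixed initial state $s_1$, a finite action set, a transition kernel, deterministic rewards in $[0,1]$, and a horizon $H$. Each option in the finite set $\mathcal O$ has a Markov policy and a termination probability at each state. The kernel, the rewards and the options do not depend on the timestep.

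A *hierarchical policy* $\mu=\{\mu_h:\mathcal S\to\Delta(\mathcal O)\}_{h\in[H]}$ selects an option at the start and after each termination. It may depend on the timestep. Its suboptimality is $\mathrm{SubOpt}(\mu)=V_1^*(s_1)-V_1^\mu(s_1)$, where $V^*$ is the best value of a hierarchical policy. Let $\theta_h^\mu(s,o)$ be the probability that $\mu$ starts option $o$ at state $s$ at timestep $h$.

The data are $K$ independent episodes of an unknown hierarchical policy $\rho$. For $N\le\overline Z\le NH$, a **$(C,N,\overline Z)$-instance** is a model and a policy $\rho$ such that some deterministic optimal policy $\mu^*$, with occupancy $\theta^*$, satisfies
$$\theta^*_h(s,o)\le C\theta^\rho_h(s,o)\quad\text{for all }h,s,o,$$
$$|\{(h,s,o):\theta^*_h(s,o)>0\}|\le\overline Z,\qquad |\{(s,o):\textstyle\sum_h\theta^*_h(s,o)>0\}|\le N.$$
Thus $C$ and $\overline Z$ bound the quantities $C_1^{\rm option}$ and $\overline Z^{\mu^*}_{\mathcal O}$ of [6].

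We consider two datasets.

* Dataset $\mathcal D_1$ contains a record $(h,s,o,u)$ for each executed option, where $u$ is the reward collected until the option or the episode ends.
* Dataset $\mathcal D_1^+$ adds a *stamp* to each record. The stamp is one of the record's timesteps, drawn with probability proportional to its reward (arbitrarily if $u=0$). It takes $\lceil\log_2H\rceil$ bits.

For an accuracy $\epsilon$ and a failure probability $\zeta$, both in $(0,1/2)$, put $\iota=c_0\log(S|\mathcal O|HK/(\epsilon\zeta))$. The symbols $c_0,c_1,c_2,c_3$ denote positive absolute constants.

## 3 MAIN RESULTS

### 3.1 Offline Learning Using Dataset $\mathcal D_1$

**Theorem 1.** *Let*
$$K_1=C\min\Big\{\frac N{\epsilon^3},\frac{\overline Z}{\epsilon^2}\Big\}+\frac{CN^{2/3}\overline Z^{1/3}}\epsilon.$$

*(a) On every $(C,N,\overline Z)$-instance, if $K\ge c_1\iota^5K_1$, then BRAVO computes from $\mathcal D_1$ a deterministic hierarchical policy with suboptimality at most $\epsilon H$, with probability at least $1-\zeta$. It does not need to know $C$, $N$, $\overline Z$ or $\rho$.*

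*(b) Let $C\ge3$, $N\ge7$, $H\ge14$ and $\epsilon\le1/192$. Any algorithm that uses $\mathcal D_1$ and has expected suboptimality at most $\epsilon H$ on all $(C,N,\overline Z)$-instances needs $K\ge c_2K_1$. The hard instances have at most seven options and $\mathrm{poly}(N,H)$ states.*

Taking $\zeta=\epsilon$ shows that the two parts match. Since $K_1\le2C\overline Z/\epsilon^2$, part (a) improves the PEVIO guarantee on stationary instances by a factor of at least $HZ$, up to logarithms. When $\overline Z=NH$ there are three regimes:

| Accuracy | Episodes, up to logarithms |
|---|---|
| $\epsilon\ge H^{-1/6}$ | $CNH^{1/3}/\epsilon$ |
| $H^{-1}\le\epsilon\le H^{-1/6}$ | $CN/\epsilon^3$ |
| $\epsilon\le H^{-1}$ | $CNH/\epsilon^2$ |

### 3.2 Offline Learning Using Dataset $\mathcal D_1^+$

**Theorem 2.** *Both parts of Theorem 1 hold for $\mathcal D_1^+$, under the same conditions, with $K_1$ replaced by*
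$$K_1^+=\frac{CN}{\epsilon^2}+\frac{CN^{2/3}\overline Z^{1/3}}\epsilon.$$
*The lower bound holds even if the learner sees every state, option, action and reward.*

The stamp therefore saves up to a factor of order $H$. In the minimax sense, and up to logarithms, it is worth as much as the complete trajectory.

The lower bound on the common second term uses a time-dependent $\rho$ and a model with several optimal policies. We do not determine that term when either feature is excluded.

## 4 THE ALGORITHM AND THE UPPER BOUNDS

We prove a suboptimality of $O(\epsilon H)$. Dividing $\epsilon$ by a constant then gives the theorems. For large $c_0$, all the high-probability events below hold together with probability at least $1-\zeta$.

In this section, time and rewards are divided by $H$. We index decisions by the remaining time $t\in\{1/H,\dots,1\}$ and write $\theta^\mu(t,z)$ for the occupancy of a pair $z=(s,o)$.

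Run $z$ without a deadline. Let $\tau$ be its duration, possibly infinite, and $y$ its final state. Let $U(c)$ be its reward up to time $\tau\wedge c$. Then $U$ is nondecreasing and 1-Lipschitz.

A *capped option* $a=(z,c)$ runs $z$ for at most time $c\in\{1/H,\dots,1\}$. Its duration is $\sigma=\tau\wedge c$. Its endpoint $y_a$ is $y$ if $\tau<c$, and a cemetery state $\dagger$ otherwise. Its mean reward is $R(a)=\mathbb EU(c)\le\mathbb E\sigma$. Any record of $z$ begun at $t\ge c$, together with the next record if there is one, reveals $(\sigma,y_a)$.

We use a standard consequence of $e^x\le1+x+x^2$ for $|x|\le1$. Let $X_1,\dots,X_n$ be adapted, with $|X_i|\le B$, conditional means $x$, and conditional second moments at most $v$. For $0<\eta\le1/B$ and $\xi>0$, with probability at least $1-2e^{-\xi}$,
$$|\bar X-x|\le\eta v+\frac{\xi}{\eta n}.\tag{1}$$

### 4.1 Pooling Records

As in [9], separate data decide how many records are used. Put $\Lambda=\lceil\log_2(KH)\rceil+2$ and $J=\lceil\log_2(1/\epsilon)\rceil$. A *batch* consists of $k$ episodes, and a *group* of $\lceil\iota\rceil$ batches. Split the data into a pilot group, a regression batch, and one group for each $(j,\ell)$ with $0\le j\le J$ and $0\le\ell<\Lambda$. Take $k$ as large as possible. Then $k\ge\iota^2K_1$ in Theorem 1, and $k\ge\iota^2K_1^+$ in Theorem 2.

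Let $p_\ell(z,c)$ be the probability that a batch has at least $2^\ell$ records of $z$ begun at times $t\ge c$. By Hoeffding's inequality, every such probability differs from its pilot frequency by less than $1/4$. We condition on a pilot with this property.

Let $n_{z,c}$ be the largest $2^\ell$ whose pilot frequency is at least $1/2$, or $0$ if there is none. It is nonincreasing in $c$. Call $a$ *available* if $n_a\ge1$.

For each value $2^\ell$ taken by $n_{z,\cdot}$, let $c_{z,\ell}$ be the largest $c$ at which it is taken. All capped options $(z,c)$ with $n_{z,c}=2^\ell$ share the same *$j$th sample*. It consists of the first $2^\ell$ records of $z$ in group $(j,\ell)$ begun at times $t\ge c_{z,\ell}$. These records exist except with probability $(3/4)^\iota$.

We may generate these executions from independent i.i.d. stacks of runs, one stack for each $(j,\ell,z)$. Consider the idealized algorithm that always receives the first $2^\ell$ runs of each stack, with unused runs treated as begun at $t=1$. It agrees with the real algorithm whenever the records exist. We may therefore assume that the $j$th sample of $a$ consists of $n_a$ i.i.d. runs, and that the runs are independent across different $j$ and different pairs $z$.

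### 4.2 The Cost of Clumping

**Lemma 3.** *Consider a Markov chain on a finite acyclic graph that starts at $v_0$ and ends in a sink. Let $f(u,v)$ be the probability that it uses the edge $(u,v)$. Let $\phi$ be a $[0,1]$-valued function that vanishes at the sink and is a supermartingale along the chain. If $\phi\ge1/2$ on a vertex set $A$, then*
$$\sum_{v\in A}\sum_uf(u,v)\,(\phi(v)-\phi(u))^+\le9\,\phi(v_0)\,|A|^{1/3}.$$

*Proof.* Assume $A\neq\emptyset$ and write $\phi_0=\phi(v_0)$. For $x\in(0,1]$, let $m_v(x)$ be the probability of entering $v$ by an edge on which $\phi$ rises by at least $x$. The left side equals $\int_0^1\sum_{v\in A}m_v(x)\,dx$.

For consecutive values $\phi,\phi'$ along the chain, $(\phi'-\phi)^2=\phi'^2-\phi^2+2\phi(\phi-\phi')$. Hence the expected sum of squared increments is at most $2\phi_0$, and
$$\sum_{v\in A}m_v(x)\le2\phi_0/x^2.\tag{2}$$

Now run two independent copies $X,X'$ of the chain. At each step, move only the copy that is earlier in a fixed topological order, choosing $X$ in a tie. If both copies visit a vertex, the first waits there for the second.

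Let $\mathcal N$ count the vertices of $A$ that both copies enter with a rise of at least $x$. Then $\mathbb E\mathcal N=\sum_{v\in A}m_v(x)^2$. At each such vertex, the second arrival makes $D=|\phi(X)-\phi(X')|$ fall from at least $x$ to $0$.

By the maximal inequality and independence, the copies meet in $A$ with probability at most $(2\phi_0)^2$. Condition on their first such meeting. Consider the later intervals that start when $D\ge x$ and end when $D$ next equals $0$. Each is completed, because both copies reach the sink, and each lowers $D$ by at least $x$.

Write $D=\Sigma-2\min\{\phi(X),\phi(X')\}$ with $\Sigma=\phi(X)+\phi(X')$. Both $\Sigma$ and the minimum are supermartingales. So the expected decrease of $D$ on these intervals is at most that of $\Sigma$, which is at most $2$. The expected number of intervals is therefore at most $2/x$, and
$$\sum_{v\in A}m_v(x)^2\le4\phi_0^2(1+2/x)\le12\phi_0^2/x.\tag{3}$$

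Use (3) and Cauchy–Schwarz for $x\le|A|^{-1/3}$, and (2) for larger $x$. The integral is at most $(2\sqrt{12}+2)\phi_0|A|^{1/3}$. ∎

**Lemma 4.** *Let $\mathcal B_1,\dots,\mathcal B_N$ be sets of decisions $(t,z)$, each of which an episode of $\rho$ hits with probability at most $p$. Then $\mu^*$ hits their union with probability at most $23\,Cp\,N^{2/3}\overline Z^{1/3}$.*

*Proof.* We may assume $p\le1/2$. View an episode as a chain that alternates between vertices $(t,s)$ and $(t,s,o)$ and ends in a sink. Each edge is at most $C$ times as likely under $\mu^*$ as under $\rho$. The policy $\mu^*$ can visit at most $2\overline Z$ vertices other than the sink.

Let $\phi_i(v)$ be the probability that $\rho$ hits $\mathcal B_i$ from $v$, counting $v$ itself. This is a supermartingale under $\rho$. Put $\psi=\max\{1/2,\phi_1,\dots,\phi_N\}$. Partition the vertices that $\mu^*$ can visit and that have $\psi>1/2$ into sets $A_i$ with $\psi=\phi_i$ on $A_i$.

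On a path that hits the union, $\psi$ climbs from $1/2$ to $1$. Its rise on an edge into $A_i$ is at most the rise of $\phi_i$. By Lemma 3 and concavity, half the hitting probability is at most
$$9Cp\sum_i|A_i|^{1/3}\le9CpN^{2/3}(2\overline Z)^{1/3}.\qquad∎$$

**Lemma 5.** *There is a set $\mathcal B$ of decisions, containing every decision $(t,z)$ of $\mu^*$ with $n_{z,t}=0$, such that*
$$\mathbb P_{\mu^*}(\text{hit }\mathcal B)\le\frac{184\,C\Lambda N^{2/3}\overline Z^{1/3}}k,\qquad\Gamma:=\sum_{(t,z)\notin\mathcal B}\frac{\theta^*(t,z)}{n_{z,t}}\le\frac{16\,CN\Lambda}k.$$

Here and below, sums weighted by $\theta^*$ range over its support.

*Proof.* Fix a pair $z$ used by $\mu^*$ and a level $\ell$. The set $I=\{t:n_{z,t}<2^\ell\}$ is empty or of the form $\{t\ge c\}$. In the latter case $p_\ell(z,c)<3/4$.

Let $Y$ count the starts of $z$ at times in $I$ in one episode of $\rho$, and put $W=\min\{Y/2^\ell,1\}$. For $k$ independent copies,
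$$\tfrac14<\mathbb P\big(\textstyle\sum_iW_i<1\big)\le e\,(\mathbb Ee^{-W})^k\le\exp\big(1-k(1-e^{-1})\mathbb EW\big).$$
Hence $\mathbb EW\le4/k$.

For $t\in I$, call $(t,z)$ *$\ell$-bad* if, after this decision, $\rho$ has probability at least $1/2$ of making at least $2^\ell$ such starts, counting the present one. By the Markov property, $\rho$ hits an $\ell$-bad decision of $z$ with probability at most $2\mathbb P(Y\ge2^\ell)\le8/k$.

In any episode, at most $\min\{Y,2^\ell\}$ of these starts have fewer than $2^\ell$ starts remaining. The decisions in $I$ that are not $\ell$-bad therefore have total $\theta^\rho$-mass at most $8\cdot2^\ell/k$.

Let $\mathcal B_z$ be the set of decisions of $z$ that are bad at some level, and let $\mathcal B=\bigcup_z\mathcal B_z$. A decision with $n_{z,t}=0$ is $0$-bad. Lemma 4 with $p=8\Lambda/k$ gives the first bound. For each $z$ and $1\le\ell<\Lambda$, the decisions outside $\mathcal B$ with $n_{z,t}=2^{\ell-1}$ contribute at most $16C/k$ to $\Gamma$. These are all the terms, since $n_{z,t}\le KH$. ∎

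### 4.3 Estimating Rewards

**Lemma 6.** *From the regression batch and sample $J$, one can compute $\widehat R$ such that, with high probability, $0\le\widehat R(a)\le R(a)$ for all available $a$ and*
$$\sum_{(t,z)\notin\mathcal B}\theta^*(t,z)\,(R-\widehat R)(z,t)\le2\epsilon+\frac{2\iota\Gamma}\epsilon+\Upsilon.$$
*For $\mathcal D_1^+$, $\Upsilon=0$. For $\mathcal D_1$,*
$$\Upsilon=O\Big(\min\Big\{\sqrt{C\overline Z\iota/k},\ \epsilon+\iota\sqrt{CN/(\epsilon k)}\Big\}\Big).$$

*Proof.* Suppose each record in the sample of $a$ yields a variable $X\in[0,1]$ with conditional mean $x\le R(a)$. By (1), the estimate $\underline X=(\bar X-\iota/(\epsilon n_a))^+/(1+\epsilon)$ satisfies
$$x-2\epsilon R(a)-\frac{2\iota}{\epsilon n_a}\le\underline X\le x.$$
Since $\sum\theta^*(t,z)R(z,t)\le1$, this accounts for the first two terms. It remains to bound the bias $R(a)-x$.

For $\mathcal D_1^+$, take $X=u$ if the stamp lies within the first $c$ time units of the record, and $X=0$ otherwise. The bias is zero.

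For $\mathcal D_1$, fix $z$ and put $q(t)=\mathbb P(\tau\ge t)$ and $g(t)=\mathbb E[U(t)\mid\tau\ge t]$. The last decision of an episode has law $\nu(t,z)=\theta^\rho(t,z)q(t)$, and its recorded reward has conditional mean $g(t)$. The corresponding law $\nu^*$ under $\mu^*$ satisfies $\nu^*\le C\nu$.

For $b\le c$, let $M$ be the number of last records in the regression batch with pair $z$ and time in $[b,c]$. Let $\underline g$ be the positive part of their average reward minus $\sqrt{\iota/M}$, with $\underline g=0$ if $M=0$. Use
$$X=u\,\mathbb I[\tau<b]+\underline g\,\mathbb I[\tau\ge c],$$
and let $\widehat R(z,c)$ be the largest resulting $\underline X$ over all $b\le c$. The bias of $X$ is $\mathbb E[U(c);\tau\ge b]-q(c)\underline g$.

For $t\in[b,c]$ with $q(t)>0$, monotonicity and the Lipschitz property of $U$ give
$$q(t)g(t)\le\mathbb E[U(c);\tau\ge b]\le q(t)g(t)+q(b)-q(c)+q(c)(c-b).$$
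Also $0\le(q(t)-q(c))g(t)\le q(b)-q(c)$.

Average these inequalities over the $M$ observed times, and apply Hoeffding's inequality conditionally on those times. By the Chernoff bound, $M\ge k\nu([b,c],z)/2$ whenever $k\nu([b,c],z)\ge8\iota$. We obtain
$$0\le\text{bias}\le2(q(b)-q(c))+q(c)\Big(c-b+\min\Big\{1,\sqrt{\frac{8C\iota}{k\,\nu^*([b,c],z)}}\Big\}\Big).\tag{4}$$
This also holds when $M=0$, since then the minimum equals $1$ and the bias is at most $q(b)$.

We sum (4) with weights $\theta^*(c,z)$ for two choices of $b$. The choice $b=c$ gives at most $\sqrt{8C\overline Z\iota/k}$, by Cauchy–Schwarz.

For the second choice, keep $b=c$ when $q(c)<\epsilon/H$. These terms total at most $\epsilon$, because $\sum\theta^*\le H$. Partition the other times into the intervals on which both $\lfloor t/\epsilon\rfloor$ and $\lfloor\epsilon^{-1}\ln(1/q(t))\rfloor$ are constant. There are $O(\iota/\epsilon)$ intervals for each $z$.

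Let $b$ be the left endpoint of the interval $I$ containing $c$. Then $2(q(b)-q(c))+q(c)(c-b)\le5\epsilon q(c)$, and these terms total at most $5\epsilon$. Finally,
$$\sum_{c\in I}\frac{\nu^*(c,z)}{\sqrt{\nu^*([b,c],z)}}\le2\sqrt{\nu^*(I,z)}.$$
Cauchy–Schwarz over the $O(N\iota/\epsilon)$ intervals completes the proof. ∎

### 4.4 Planning

The same records are reused at all times, so estimated values depend on the samples to which they are applied. We control this dependence with a sequence of coarse clocks. The construction combines error halving with fresh samples [15], leave-one-state-out arguments [1, 3], and the doubling of variables used for Hamilton–Jacobi equations [2].

A *clock* is a number $\delta$ with $1/\delta\in\mathbb N$. Its nodes are $v=(t,s)$ with $t\in\delta\mathbb Z\cap[-1,1]$ and $s\in\mathcal S\cup\{\dagger\}$. A node is *live* if $t>0$ and $s\ne\dagger$.

From a live node $(t,s)$, an available capped option $a$ at $s$ leads to $(t-\tilde\sigma,y_a)$. Here $\tilde\sigma$ is the unbiased random rounding of $\sigma$ to a neighboring multiple of $\delta$, so $\mathrm{Var}(\tilde\sigma\mid\sigma)\le\delta\sigma$. Write $P_{v,a}$ for expectation over the next node. On the *true clock* $\delta=1/H$ there is no rounding.

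A *value function* lies in $[0,t]$ at live nodes and equals $t\wedge0$ at all other nodes. The negative values pay back reward earned after the deadline. We define value functions by their values at live nodes.

A *bracket of width $w$ and toll $\lambda$* is a pair of value functions $F,G$ such that:

1. $G\le F+w$.
2. $G(v)\ge\widehat R(a)-\lambda/n_a+P_{v,a}G$ for every live $v$ and every available $a$ at its state.
3. Wherever $F(v)>0$, a stored capped option $a$ satisfies $F(v)\le\widehat R(a)+P_{v,a}F$.

Condition 2 holds automatically wherever $G(v)=t$, because $\widehat R(a)\le\mathbb E\sigma$.

**Lemma 7 (changing the clock).** *Suppose $\delta'\le\delta$ or $\delta'=1/H$. A bracket of width $w$ on clock $\delta$ yields, without data, a bracket of width $w+5\sqrt\delta$ on clock $\delta'$ with the same toll.*

*Proof.* Define
$$\Phi(t,t')=\sqrt\delta+\frac{(t-t')^2+2\delta(t+1)}{4\sqrt\delta}\ \ge\ |t-t'|.$$
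Round the same $\sigma$ independently on the two clocks. The difference of the two roundings has conditional mean zero and conditional variance at most $2\delta\sigma$. Hence
$$\mathbb E\,\Phi(t-\tilde\sigma,t'-\tilde\sigma')\le\Phi(t,t').\tag{5}$$
With $t$ ranging over the old clock, set
$$G'(t',s)=t'\wedge\min_t\,[G(t,s)+\Phi(t,t')],\qquad F'(t',s)=0\vee\max_t\,[F(t,s)-\Phi(t,t')].$$
Because $\Phi\ge|t-t'|$, these are value functions. For the same reason, the inequalities $G'(t',s)\le G(t,s)+\Phi(t,t')$ and $F'(t',s)\ge F(t,s)-\Phi(t,t')$ hold at all nodes, live or not.

If $G'(t',s)<t'$ at a live node, the minimizing $t$ is positive. Adding (5) to condition 2 at $(t,s)$ gives condition 2 for $G'$. If $F'(t',s)>0$, the maximizing $t$ has $F(t,s)>0$. Its stored option and (5) give condition 3 for $F'$.

Finally, choosing $t$ within $\delta$ of $t'$ gives $\Phi\le\frac94\sqrt\delta$, which bounds the width. ∎

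**Lemma 8 (narrowing the bracket).** *Let $\epsilon\le w\le1$, let $\delta=w^2/400$ be a clock, and put $\gamma=c_3\iota/w$. From a bracket of width $w$ and toll $4\gamma$ on this clock, and an independent sample, one can compute, with high probability, a bracket of width $w/4$ and toll $6\gamma$.*

*Proof.* Let $\widehat P_{v,a}$ use the empirical law of $(\sigma,y_a)$ and average exactly over the rounding. Define the slack
$$d(v,a)=G(v)-\widehat R(a)+4\gamma/n_a-P_{v,a}G\ \ge0.$$
Let $\hat d$ be the positive part of the same expression with $\widehat P$ in place of $P$. Solve
$$\Delta(v)=\min\Big\{(G-F)^+(v),\ \min_a\big[\hat d(v,a)+\widehat P_{v,a}\Delta\big]\Big\}\tag{6}$$
at live nodes, with $\Delta=0$ elsewhere. Every transition lowers the clock with positive probability and never raises it. So (6) is a contraction on each successive time layer. Its unique solution lies in $[0,w]$ and can be found by linear programming.

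*Concentration.* Put $\alpha=1/200$ and drop the subscripts $v,a$. We claim that, for all $v$ and $a$,
$$\mathcal E:=|(\widehat P-P)G|+|(\widehat P-P)\Delta|\le\alpha Q+\gamma/n_a,\tag{7}$$
where
$$Q=w\,P(G-G(v))^2+w^{-1}P(\Delta-\Delta(v))^2.$$
For the first term, apply (1) with $\eta=\alpha w$ to $G-G(v)$. Averaging over the rounding only lowers the second moment.

For the second term, fix the state $s$ of $v$. For $f\in[0,w]^{1/\delta}$, let $\Delta^f$ equal $f$ at the live nodes of $s$, solve (6) at the other live nodes, and vanish elsewhere. Then $\Delta^f$ is independent of the samples at $s$. Value iteration shows that it is 1-Lipschitz in $f$ in the supremum norm. It equals $\Delta$ when $f=\Delta(\cdot,s)$.

Take a net of mesh $w/(KH)$ for $f$. Its logarithmic size is $O(\iota/w^2)$. Apply (1) to each $\Delta^f-\Delta^f(v)$ in the net, with $\eta=\alpha/w$ and $\xi=O(\iota/w^2)$. The additive term is $O(\iota/(wn_a))$. Passing from the net to $\Delta$ changes both sides by $O(w/(KH))=O(1/n_a)$. This proves (7) for large $c_3$.

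*Absorbing the variance.* Write $Lf=f(v)-Pf$, and define at all nodes
$$\Xi=w(4+2t-G^2)-\Delta^2/w\ \in[0,6w].$$
We have $P(f-f(v))^2=-L(f^2)+2f(v)Lf$. Also $LG\le d+Lt$, since $Lt=\mathbb E\sigma$, and $L\Delta\le d+\mathcal E$ by (6). It follows that $Q\le L\Xi+4d+2\mathcal E$. Substituting in (7) gives
$$\mathcal E\le2\alpha L\Xi+8\alpha d+2\gamma/n_a.\tag{8}$$

*The new bracket.* Set
$$D_1=\frac{\Delta-2\alpha\Xi}{1+8\alpha},\qquad D_2=\frac{\Delta+2\alpha\Xi}{1-8\alpha},$$
$$G'=t\wedge(G-D_1),\qquad F'=F\vee(G-D_2).$$
These are value functions, because $D_1\le\Delta\le G$ at live nodes and $D_2\ge\Delta\ge0$. At all nodes, $G'\le G-D_1$ and $F'\ge F\vee(G-D_2)$.

From $L\Delta\le d+\mathcal E$ and (8) we get $LD_1\le d+2\gamma/n_a$. Hence $L(G-D_1)\ge\widehat R(a)-6\gamma/n_a$, which gives condition 2.

Where $F'=F$, keep the stored option. Where $F'>F$, we have $\Delta<G-F$, so some $a$ attains the minimum in (6). Store that $a$. It satisfies $L\Delta\ge d-\mathcal E$, so (8) gives $LD_2\ge d-4\gamma/n_a$. Hence $L(G-D_2)\le\widehat R(a)$, which gives condition 3.

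Finally,
$$G'-F'\le D_2-D_1=\frac{16\alpha\Delta+4\alpha\Xi}{1-64\alpha^2}\le\frac w4.\qquad∎$$

### 4.5 Proof of Theorems 1(a) and 2(a)

BRAVO pools the records as in Section 4.1 and computes $\widehat R$ by Lemma 6. It starts from $F=0$ and $G=t$ on the clock $1/400$. For $j=0,\dots,J-1$, it does the following:

1. Apply Lemma 8 with $w=2^{-j}$ and sample $j$.
2. Apply Lemma 7 to pass to the next round's clock, or to the true clock if $j=J-1$.

Each round leaves width $w/4+5\sqrt\delta=w/2$. Its toll $6\gamma$ is below the toll $8\gamma$ allowed in the next round. The result is a bracket on the true clock with width at most $\epsilon$ and toll $\lambda=O(\iota/\epsilon)$.

The output $\hat\mu$ selects at $(t,s)$ the option stored there and ignores its cap. Where $F=0$, it selects any option.

We show that $V^{\hat\mu}\ge F$ by induction on $t$. For a stored $a=(z,c)$, every run satisfies
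$$U(c)+F(t-\sigma,y_a)\le U(t)+\mathbb I[\tau<t]\,F(t-\tau,y).$$
There are three cases. If $\sigma\ge t$, the left side is $U(\sigma)+t-\sigma\le U(t)$. If $\sigma<t$ and $\tau\ge c$, it is $U(c)\le U(t)$. Otherwise the two sides are equal. Condition 3 and $\widehat R\le R$ complete the induction.

Next, apply condition 2 along $\mu^*$, using $a=(z,t)$ at each decision $(t,z)$ and stopping on reaching $\mathcal B$. The function $G$ is nonnegative where this process stops, and stopping forfeits reward at most $1$. Hence
$$G(1,s_1)\ge V^*(1,s_1)-\mathbb P_{\mu^*}(\text{hit }\mathcal B)-\sum_{(t,z)\notin\mathcal B}\theta^*(t,z)(R-\widehat R)(z,t)-\lambda\Gamma.$$
Together with $V^{\hat\mu}\ge G-\epsilon$ and Lemmas 5 and 6, this yields
$$\frac{\mathrm{SubOpt}(\hat\mu)}H\le O\Big(\epsilon+\frac{C\iota N^{2/3}\overline Z^{1/3}}k+\frac{CN\iota^2}{\epsilon k}\Big)+\Upsilon.$$
This is $O(\epsilon)$ for $\mathcal D_1$ when $k\ge\iota^2K_1$, and for $\mathcal D_1^+$ when $k\ge\iota^2K_1^+$. ∎

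## 5 THE LOWER BOUNDS

We return to the original units. In both constructions, each option repeats its own primitive action and terminates exactly on entering a designated decision state. At all other states, all actions have the same effect. Corridors of such states realize the durations and rewards described below, with stationary dynamics and $\mathrm{poly}(N,H)$ states.

### 5.1 The Unfinished Option

Let $m=\lfloor N/3\rfloor$. Choose an integer $W\ge1$ with $W\le1/(128\epsilon)$ and $W\le\max\{1,\overline Z/(8N)\}$. Put
$$d=\lfloor H/(4W)\rfloor\ge H/(8W),\qquad\alpha=64W\epsilon\le1/2.$$
The instances are indexed by $\omega\in\{\pm1\}^{m\times W}$.

From $s_1$, the agent moves without reward to a decision state $x_i$. It arrives with $T_j=(2W+2j-1)d$ steps remaining, where $(i,j)$ is uniform on $[m]\times[W]$. There it has two options, neither of which terminates.

* *Safe* pays $1/2$ per step.
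* *Risky* draws an integer $\chi$ with $\mathbb P(\chi=l)\propto((W-|l|)^+)^2$. Among its first $2Wd$ steps, it pays $1$ in the first $(W+\chi)d$. It then passes through $W$ independent blocks of $2d$ steps. Block $j$ pays $1$ per step in its first half with probability $1/2+\alpha\omega_{ij}$, and in its second half otherwise. All other rewards are zero.

A completed block always pays $d$. So the recorded reward of risky in context $(i,j)$ is
$$d\,(W+j-1+\chi+B),\qquad B\sim\mathrm{Bernoulli}(1/2+\alpha\omega_{ij}).$$
Its law depends only on $\omega_{ij}$, and its mean exceeds the safe reward $T_j/2$ by $\alpha\omega_{ij}d$.

The policy $\rho$ agrees with $\mu^*$ at $s_1$ and chooses risky with probability $1/C$. The optimal policy has at most $1+2m\le N$ pairs and $1+mW\le\overline Z$ decisions. Thus these are $(C,N,\overline Z)$-instances.

Write $\mathsf h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, and let $p_0,p_1$ be the laws of $\chi$ and $\chi+1$. The normalizing constant of $p_0$ is $W(2W^2+1)/3$, so $\mathsf h^2(p_0,p_1)\le3/W^2$. The two possible laws $p_\pm$ of $\chi+B$ satisfy
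$$\mathsf h^2(p_+,p_-)\le\sum\frac{(p_+-p_-)^2}{p_++p_-}=4\alpha^2\sum\frac{(p_1-p_0)^2}{p_1+p_0}\le8\alpha^2\mathsf h^2(p_0,p_1)\le\frac{24\alpha^2}{W^2}.$$

An episode runs risky in a given context with probability $1/(CmW)$. Flipping one coordinate of $\omega$ therefore changes the law of $\mathcal D_1$ by at most $\sqrt{24K\alpha^2/(CmW^3)}$ in total variation.

We now use Assouad's argument. If $K\le CmW^3/(96\alpha^2)$, this distance is at most $1/2$. For uniform $\omega$, any learner then errs in each context with probability at least $1/4$. Its expected suboptimality is at least $\alpha d/4\ge2\epsilon H$. Hence $K=\Omega(CNW/\epsilon^2)$ is necessary. The largest permitted $W$ gives the first term of $K_1$.

For $W=1$ we have $\chi=0$, and the records determine the complete trajectory. This gives the first term of $K_1^+$ under full observation. That case is the usual contextual-bandit bound, as in [12].

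### 5.2 A Random Walk Encoded in the Timestep

Put
$$m=\lfloor N/7\rfloor,\qquad M=\max\{1,\lfloor(\overline Z/(14N))^{1/3}\rfloor\},\qquad q=\frac{48\epsilon}{mM^2}.$$
Then $NM^3\le\overline Z$ and $14M^3\le H$. The decision states are $s_1$ and $x_i,y_i$ for $i\in[m]$. The options act as follows.

* At $x_i$ and $y_i$, *right* and *left* return to the same state after $2M+1$ and $2M-1$ steps, respectively.
* At $x_i$ there are two *doors*. The correct one, indexed by $\omega_i\in\{1,2\}$, leads to $y_i$ in $2M+1$ steps.
* At $y_i$, *back* leads to $x_i$ in $2M-1$ steps.
* At $y_i$, *collect* pays $1$ for $\lfloor H/2\rfloor$ steps and then falls into an absorbing trap.
* At $s_1$ there is an option *enter*, described below.

Every other choice, including the wrong door, leads to the trap. There are no other rewards.

For $j\ge0$ and $l\in[2M]$, *cell $(j,l)$ of copy $i$* means being at timestep $1+2Mj+l$ in state $x_i$ if $l\le M$, or in state $y_i$ if $l>M$. The state and timestep determine the cell. For each copy, enter leads:

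* to each cell $(0,l)$ with probability $q$;
* to each cell $(j,1)$, for $1\le j\le M^2$, with probability $q/2$;
* to each cell $(j,2M)$, for $1\le j<M^2+2M$, with probability $q/2$.

These probabilities total at most $4mM^2q=192\epsilon\le1$. The remaining probability leads to the trap.

A *forward* move takes $(j,l)$ to $(j+1,l+1)$. It uses right, or the correct door when $l=M$. At $l=2M$, forward means collect. A *backward* move takes $(j,l)$ to $(j+1,l-1)$. It uses left, or back when $l=M+1$. At $l=1$, backward means going to the trap.

**The optimal policy.** Let $\mu^*$ enter and always move forward, and let it act optimally at all other points. It visits only cells with $j-l<M^2$, and starts collecting by timestep $1+6M^3\le H/2$. It thus receives the full reward whenever enter avoids the trap, so it is optimal. It has at most $1+4m\le N$ pairs and $1+6mM^3\le\overline Z$ decisions. It visits each cell with probability at most $3q/2$.

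**The behavior policy.** Let $\rho$ enter with probability $3/C$ and otherwise go to the trap. In every cell it moves forward or backward with equal probabilities. This is a Markov policy.

Given that $\rho$ enters, it visits each cell with $j-l<M^2$ with probability exactly $q$. This follows by induction on $j$: for $j\ge1$, such a cell receives mass $q/2$ from each side, either from a cell in the same region or from enter. Each forward move of $\mu^*$ therefore has $\rho$-occupancy $3q/(2C)$. So these are $(C,N,\overline Z)$-instances.

**The doors are rarely seen.** By gambler's ruin, the walk reaches position $M$ with probability $1/M$ from position $1$, and with probability $1/(M+1)$ from position $2M$. An episode thus reaches position $M$ of copy $i$ with probability at most
$$\frac3C\Big(2Mq+\frac{M^2q}{2M}+\frac{(M^2+2M)q}{2(M+1)}\Big)\le\frac{12Mq}C.$$

Suppose $K\le C/(24Mq)$ and $\omega$ is uniform. For each $i$, with probability at least $1/2$ no episode reaches that position. On this event even complete trajectories carry no information about $\omega_i$. A policy that arrives at $x_i$ must then guess a door, and it loses at least $\frac12\lfloor H/2\rfloor$ in expectation.

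Enter leads to $x_i$ with probability at least $M^2q/2$, and a policy that does not enter earns nothing. The expected suboptimality is therefore at least
$$m\cdot\frac{M^2q}2\cdot\frac12\cdot\frac12\Big\lfloor\frac H2\Big\rfloor\ge\frac{mM^2qH}{24}=2\epsilon H.$$
Hence it is necessary that
$$K>\frac{CmM}{1152\,\epsilon}=\Omega\Big(\frac{CN^{2/3}\overline Z^{1/3}}\epsilon\Big).$$
Together with Section 5.1, this proves Theorems 1(b) and 2(b). ∎
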